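# A Short Proof of the PAC-Bayesian-Like Error Bounds for Linear Time-Invariant Stochastic State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Eringis, Leth, Tan, Wisniewski and Petreczky (2022) bounded the generalization loss of linear state-space predictors trained on one Gaussian trajectory. One of their bounds uses Kullback–Leibler (KL) divergence, the other Rényi divergence. We give a short, self-contained proof of both, under the original assumptions. We show that 1) the Rényi bound of every order follows from a single variance estimate, 2) the KL bound, in its stated parameter range, needs no concentration argument, and 3) both hold for all posteriors simultaneously, with smaller constants.

## 1 Introduction

Linear time-invariant (LTI) predictors are usually fitted to one finite trajectory and then judged by their steady-state error. Eringis et al. (2022), cited below as [E22], relate the two errors in their Theorems 4.1 and 4.2. This paper reproves these theorems.

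**Motivation.** The samples are dependent and unbounded. Moreover, the predictor starts from the zero state, so its empirical loss is biased. The proof in [E22] handles this with ten lemmas and a corollary. It expands every moment of a stationary version of the loss into a multiple series, counts the nonvanishing terms, bounds them by moments of chi distributions, and sums over all orders. The initial state requires a separate probabilistic estimate.

Our proof rests on two observations. First, losses are nonnegative, so the generalization gap is bounded above by a constant. All higher moments of its positive part are therefore controlled by the second. Second, we only need a lower bound on the empirical loss. We replace each squared error by its tangent at the stationary error, or by zero when the transient is large. The resulting bilinear form has nearly the right mean, and its variance takes a few lines to bound.

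**Related work.** Two groups of results are relevant.

**PAC-Bayesian bounds for state-space models.** The setting, the constants, the error system and the series estimate of the transient in Lemma A.1 come from [E22]. Eringis et al. (2023) obtain KL bounds for all posteriors by estimating higher moments of the stationary and transient parts separately. Eringis et al. (2024) give a PAC-Bayesian bound based on Rényi divergence. Petreczky et al. (2026) obtain a KL bound of order $(\ln N)^{3/2}/\sqrt N$ for the quadratic loss. They use the same splitting, Rio's inequality for weakly dependent processes, and truncations of the noise and the loss. Their result allows sub-Gaussian noise, which we do not treat. Thus uniformity in the posterior is not itself new. Our contribution is the short argument, which also keeps the constants of [E22].

**General techniques.** The final Hölder–Markov step is that of Bégin et al. (2016) and Alquier and Guedj (2018). Controlling lower deviations of nonnegative variables by second moments is a known idea; see Maurer (2003) and, for PAC-Bayesian bounds with independent data, Rivasplata et al. (2020, Appendix E). The first inequality of Lemma A.1 is a standard bound for Toeplitz covariance matrices. Appendix B uses the usual chi-square computation, as in Laurent and Massart (2000).

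**Outline of the paper.** Sections 2 and 3 fix the setting, Section 4 states the results, and Section 5 compares constants. Appendix A proves the two error bounds. Appendix B proves two complements that are not used in Appendix A.

## 2 Problem formulation

**Notation and terminology.** We write $\mathbf E$ and $\operatorname{Var}$ for expectation and variance over the data, and $\|X\|_{L^2}=(\mathbf E X^2)^{1/2}$. The symbol $\|\cdot\|_2$ stands for the Euclidean norm or the induced matrix norm, and $x_+=\max(x,0)$. A square matrix is *Schur* if its spectral radius is below one.

**Data generator.** The output $\mathbf y$ has $n_y$ components, the input $\mathbf u$ has $n_u$ components, and $m=n_y+n_u\ge2$.

**Assumption 2.1.** For $t\in\mathbb Z$,
$$
\mathbf x(t+1)=A_g\mathbf x(t)+K_g\mathbf e_g(t),\qquad
\begin{bmatrix}\mathbf y(t)\\ \mathbf u(t)\end{bmatrix}=C_g\mathbf x(t)+\mathbf e_g(t).
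$$
Here $A_g$ is Schur, and the processes are zero-mean, stationary and jointly Gaussian. The noise $\mathbf e_g$ is white, and its covariance $Q_e$ has largest eigenvalue $\mu>0$.

In [E22], $A_g-K_gC_g$ is also Schur and $\mathbf e_g$ is the innovation process. We need neither condition.

**Class of predictors.** A predictor reads either $\mathbf w=\mathbf u$ or $\mathbf w=[\mathbf y^T\ \mathbf u^T]^T$. In both cases $\mathbf w=S[\mathbf y^T\ \mathbf u^T]^T$, with $S=[0\ \ I]$ or $S=I$.

**Assumption 2.2.** The class $\mathcal F$ consists of LTI systems $f=(\hat A,\hat B,\hat C,\hat D)$ whose matrices depend continuously on a parameter $\theta$ in a compact set $\Theta\subset\mathbb R^d$. Each $\hat A$ is Schur, and $\hat D\mathbf w(t)$ involves only $\mathbf u(t)$.

The predictions of $f$ from the zero state at time $0$, and from the infinite past, are
$$
\begin{aligned}
\hat{\mathbf y}_f(t\mid0)&=\hat D\mathbf w(t)+\sum_{k=0}^{t-1}\hat C\hat A^k\hat B\,\mathbf w(t-1-k),\\
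\hat{\mathbf y}_f(t)&=\hat D\mathbf w(t)+\sum_{k=0}^{\infty}\hat C\hat A^k\hat B\,\mathbf w(t-1-k).
\end{aligned}\tag{1}
$$
The series converges in mean square because $\hat A$ is Schur. The *empirical loss* and the *generalization loss* are
$$
\hat{\mathcal L}_N(f)=\frac1N\sum_{t=0}^{N-1}\|\mathbf y(t)-\hat{\mathbf y}_f(t\mid0)\|_2^2,\qquad
\mathcal L(f)=\mathbf E\|\mathbf y(t)-\hat{\mathbf y}_f(t)\|_2^2 .
$$
By stationarity, the latter does not depend on $t$.

## 3 PAC-Bayesian Framework

For a probability density $\rho$ on $\Theta$, let $E_\rho$ denote the average over $f\sim\rho$. Fix a prior density $\pi$ that does not depend on the data. We seek error terms $r_N$ such that, with high probability,
$$
E_\rho\mathcal L(f)\le E_\rho\hat{\mathcal L}_N(f)+r_N\qquad\text{for all densities }\rho. \tag{2}
$$
The "PAC-Bayesian-like" statements of [E22] concern one fixed $\rho$, so they follow from (2).

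The error terms involve one of
$$
KL(\rho\|\pi)=E_\rho\ln\frac\rho\pi,\qquad
D_r(\rho\|\pi)=\Big(E_\pi\big[(\rho/\pi)^{\frac r{r-1}}\big]\Big)^{\frac{r-1}r}.
$$
Both are taken to be $+\infty$ unless $\rho$ is absolutely continuous with respect to $\pi$.

## 4 Main Results

As in [E22], we take $n_y=1$; see Remark 4.2 for several outputs.

**Definition 4.1 (Constants of [E22]).** Let $J=[I_{n_y}\ \ 0]\in\mathbb R^{n_y\times m}$, which [E22] writes as $I$. For $f\in\mathcal F$ put
$$
A_e=\begin{bmatrix}A_g&0\\ \hat BSC_g&\hat A\end{bmatrix},\quad
K_e=\begin{bmatrix}K_g\\ \hat BS\end{bmatrix},\quad
D_e=J-\hat DS,\quad C_e=\begin{bmatrix}D_eC_g&-\hat C\end{bmatrix}.
$$
Let $K_w\ge\sup_k\|\mathbf E[\mathbf w(t)\mathbf w^T(t-k)]\|_2$. With all sums over $k\ge0$, define
$$
\begin{aligned}
G_e(f)&=\|D_e\|_2+\sum_k\|C_eA_e^kK_e\|_2, & G(f)&=G_{-1}G_0G_1G_2G_3,\\
G_{-1}&=\Big(4+2\sum_k\|A_e^k\|_2^2\Big)^{1/2}, & G_0&=\sum_k\|\hat A^k\|_2,\\
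G_1&=\Big(\|D_e\|_2^2+\sum_k\|C_e\|_2^2\|A_e^k\|_2^2\|K_e\|_2^2\Big)^{1/2}, & G_2&=\|\hat D\|_2+\|\hat C\|_2\|\hat B\|_2G_0,
\end{aligned}
$$
and $G_3=\sqrt{\mu K_w}$. We abbreviate
$$
\sigma(f)=\sqrt\mu\,G_e(f),\qquad \sigma(\Theta)=\sup_{f\in\mathcal F}\sigma(f).
$$

Stacking the states of the generator and of the infinite-past predictor shows that the system $(A_e,K_e,C_e,D_e)$ maps $\mathbf e_g$ to $\mathbf y-\hat{\mathbf y}_f$. Since $A_e$ is Schur,
$$
\mathbf y(t)-\hat{\mathbf y}_f(t)=\sum_{k\ge0}\alpha_k\mathbf e_g(t-k),\qquad \alpha_0=D_e,\quad \alpha_{k+1}=C_eA_e^kK_e. \tag{3}
$$
By compactness, the powers of $A_e$ and $\hat A$ decay geometrically, uniformly on $\Theta$. Hence $\mathcal L$, $G$ and $\sigma$ are continuous and bounded. Also, $\hat{\mathcal L}_N$ is jointly continuous in $\theta$ and the data. This justifies the averages and exchanges of integrals below.

**Theorem 4.1 (KL bound; [E22], Theorem 4.1).** *Let $\delta\in(0,1]$ and $0<\lambda<(3(m+1)\sigma(\Theta)^2)^{-1}$. With probability at least $1-2\delta$, (2) holds with the error term*
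$$
\hat r_N^{KL}=\frac2{\delta N}E_\rho G(f)+\frac1\lambda\Big[KL(\rho\|\pi)+\ln\frac1\delta+\widehat\Psi_\pi(\lambda,N)\Big],
$$
*where, for $h(x)=(m+1)!\,(3x)^2/(1-3(m+1)x)$,*
$$
\widehat\Psi_\pi(\lambda,N)=\ln\Big(1+\frac4NE_\pi h(\lambda\sigma(f)^2)\Big)\le\ln\Big(1+\frac4Nh(\lambda\sigma(\Theta)^2)\Big). \tag{4}
$$

**Theorem 4.2 (Rényi bound; [E22], Theorem 4.2).** *Let $\delta\in(0,1]$ and let $r\ge2$ be an even integer. With probability at least $1-2\delta$, (2) holds with the error term*
$$
\hat r_N^R=\frac2{\delta N}E_\rho G(f)+\Big(\frac4{\delta N}\Big)^{1/r}\Phi(\pi,r),
$$
$$
\Phi(\pi,r)=3\mu\,[(m+r-1)!\,(r-1)]^{1/r}D_r(\rho\|\pi)\big(E_\pi G_e(f)^{2r}\big)^{1/r}.
$$

Our proof gives more. For every real $r\ge2$, with probability at least $1-\delta$, (2) holds with the error term
$$
\frac1NE_\rho G(f)+\Big(\frac8{\delta N}\Big)^{1/r}\mu\,D_r(\rho\|\pi)\big(E_\pi G_e(f)^{2r}\big)^{1/r}. \tag{5}
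$$

The range of $\lambda$ in Theorem 4.1 is so small that, for $\delta<1/2$, the error term exceeds $\sup_f\mathcal L(f)$. That is its whole proof. The construction behind (5) also yields an informative KL bound.

**Proposition 4.1 (Larger range of $\lambda$).** *Let $\delta\in(0,1]$ and $0<\lambda\le\sqrt N/(6\sigma(\Theta)^2)$. With probability at least $1-\delta$, (2) holds with the error term*
$$
\frac1NE_\rho G(f)+\frac1\lambda\Big[KL(\rho\|\pi)+\ln\frac1\delta+\ln\Big(1+\frac{24\lambda^2}NE_\pi\sigma(f)^4\Big)\Big].
$$

This contains Theorem 4.1, since $24x^2\le4h(x)$ on the relevant range. At the largest $\lambda$, the error term is at most
$$
\frac1NE_\rho G(f)+\frac{6\sigma(\Theta)^2}{\sqrt N}\Big[KL(\rho\|\pi)+\ln\frac5{3\delta}\Big].
$$

**Remark 4.1 (Comparison clauses).** The theorems in [E22] carry the side clauses $r_N^{KL}\le\hat r_N^{KL}$ and $r_N^R\le\hat r_N^R$, which compare the explicit error terms with abstract ones. The proofs in [E22] form the abstract terms from the stationary loss $V_N(f)=\frac1N\sum_{t=0}^{N-1}(\mathbf y(t)-\hat{\mathbf y}_f(t))^2$:
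$$
\begin{aligned}
r_N^{KL}&=\frac1\lambda\Big[KL(\rho\|\pi)+\ln\frac1\delta+\ln E_\pi\mathbf E\,e^{\lambda(\mathcal L-V_N)}\Big],\\
r_N^R&=\delta^{-1/r}D_r(\rho\|\pi)\big(E_\pi\mathbf E[(\mathcal L-V_N)^r]\big)^{1/r}.
\end{aligned}\tag{6}
$$
Appendix B.2 proves both clauses in this form. Section 3 of [E22] writes these terms with $\hat{\mathcal L}_N$ in place of $V_N$. Under that reading both clauses are false, as Appendix B.3 shows. The error bounds are unaffected.

**Remark 4.2 (Several outputs).** For $n_y>1$, (2) holds with probability at least $1-2n_y\delta$, with $r_N$ the sum of the componentwise error terms from either theorem. This is the extension given in [E22]; see Appendix A.1.

## 5 Numerical Example

The example in [E22] has $m=2$, $r=2$ and $\delta=0.1$. In Theorem 4.2, the coefficient of $\mu D_2(E_\pi G_e^4)^{1/2}/\sqrt{\delta N}$ is $6\sqrt6\approx14.7$, and that of $E_\rho G/N$ is $20$. At the same confidence level, (5) with $2\delta$ in place of $\delta$ gives $2$ and $1$.

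The range of $\lambda$ in that example ends at about $0.005$. Thus $\mathcal L(f)\le\sigma(\Theta)^2\approx22$, while $\lambda^{-1}\ln(1/\delta)$ alone is about $460$ or more.

## 6 Conclusion

The two bounds of [E22] follow from nonnegativity of the loss, two triangle inequalities and one variance computation. In Appendix A, Gaussianity enters only through the formula for fourth moments.

## References

- Alquier, P. and Guedj, B. (2018). Simpler PAC-Bayesian bounds for hostile data. *Machine Learning* 107, 887–902.
- Bégin, L., Germain, P., Laviolette, F. and Roy, J.-F. (2016). PAC-Bayesian bounds based on the Rényi divergence. *AISTATS*.
- [E22] Eringis, D., Leth, J., Tan, Z.-H., Wisniewski, R. and Petreczky, M. (2022). PAC-Bayesian-like error bound for a class of linear time-invariant stochastic state-space models. arXiv:2212.14838.
- Eringis, D., Leth, J., Tan, Z.-H., Wisniewski, R. and Petreczky, M. (2023). PAC-Bayesian bounds for learning LTI-ss systems with input from empirical loss. arXiv:2303.16816.
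- Eringis, D., Leth, J., Tan, Z.-H., Wisniewski, R. and Petreczky, M. (2024). PAC-Bayesian error bound, via Rényi divergence, for a class of linear time-invariant state-space models. *ICML*, PMLR 235, 12560–12587.
- Isserlis, L. (1918). On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika* 12, 134–139.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28, 1302–1338.
- Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics* 4(1), Article 15.
- Petreczky, M., Al Ahdab, M. and Leth, J. (2026). PAC-Bayesian bounds for learning partially observed stochastic linear time-invariant state-space systems with inputs and sub-Gaussian noise. arXiv:2609.08740.
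- Rivasplata, O., Kuzborskij, I., Szepesvári, C. and Shawe-Taylor, J. (2020). PAC-Bayes analysis beyond the usual bounds. arXiv:2006.13057.

## A Proofs

In the lemmas, $f$ is fixed and omitted from the notation. For $0\le t<N$, define the stationary error and the transient by
$$
z_t=\mathbf y(t)-\hat{\mathbf y}_f(t),\qquad d_t=\hat{\mathbf y}_f(t)-\hat{\mathbf y}_f(t\mid0),
$$
and let $z=(z_0,\dots,z_{N-1})^T$. These variables are zero-mean and jointly Gaussian, and
$$
\mathcal L=\mathbf E z_t^2,\qquad \hat{\mathcal L}_N=\frac1N\sum_t(z_t+d_t)^2 .
$$

**Lemma A.1.** *For all $a\in\mathbb R^N$ we have $\|a^Tz\|_{L^2}\le\sigma\|a\|_2$. In particular, $\mathcal L\le\sigma^2$. Moreover, $2\sqrt{\mathcal L}\sum_t\|d_t\|_{L^2}\le G$.*

*Proof.* By (3), the triangle inequality and whiteness of $\mathbf e_g$,
$$
\|a^Tz\|_{L^2}\le\sum_k\Big\|\sum_ta_t\alpha_k\mathbf e_g(t-k)\Big\|_{L^2}\le\sum_k\sqrt\mu\,\|\alpha_k\|_2\|a\|_2=\sigma\|a\|_2 .
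$$
By (1), $d_t=\sum_{k\ge0}\hat C\hat A^t\hat A^k\hat B\,\mathbf w(-1-k)$. Therefore
$$
\sum_t\|d_t\|_{L^2}\le\sqrt{K_w}\,\|\hat C\|_2\|\hat B\|_2G_0^2\le\sqrt{K_w}\,G_0G_2 .
$$
The last claim follows because $\mathcal L=\sum_k\alpha_kQ_e\alpha_k^T\le\mu G_1^2$ and $2\le G_{-1}$. ∎

**Lemma A.2.** *If $v$ is a zero-mean random vector in $\mathbb R^N$, jointly Gaussian with $z$, then $\operatorname{Var}(z^Tv)\le2\sigma^2\,\mathbf E\|v\|_2^2$.*

*Proof.* Let $\Sigma=\mathbf E[zz^T]$ and $M=\mathbf E[zv^T]$. The Gaussian fourth-moment formula (Isserlis, 1918) reads
$$
\operatorname{Cov}(z_sv_s,z_tv_t)=\Sigma_{st}\,\mathbf E[v_sv_t]+M_{st}M_{ts}.
$$
Summing over $s,t$ and using $\Sigma\preceq\sigma^2I$ from Lemma A.1 gives
$$
\operatorname{Var}(z^Tv)=\mathbf E[v^T\Sigma v]+\sum_{s,t}M_{st}M_{ts}\le\sigma^2\,\mathbf E\|v\|_2^2+\sum_{s,t}M_{st}^2 .
$$
If $a$ is column $t$ of $M$, then $\|a\|_2^2=\mathbf E[(a^Tz)v_t]\le\sigma\|a\|_2\|v_t\|_{L^2}$. Hence $\|a\|_2^2\le\sigma^2\mathbf Ev_t^2$. Now sum over $t$. ∎

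**Lemma A.3.** *There is a random variable $W$ such that*
$$
W\le\hat{\mathcal L}_N,\qquad \mathbf EW\ge\mathcal L-G/N,\qquad \operatorname{Var}W\le8\sigma^4/N .
$$

*Proof.* Put $W=z^Tv/N$, where
$$
v_t=\begin{cases}z_t+2d_t&\text{if }2\|d_t\|_{L^2}\le\sqrt{\mathcal L},\\ 0&\text{otherwise.}\end{cases}
$$
The choice of case is deterministic, so $v$ is zero-mean and jointly Gaussian with $z$. In both cases,
$$
z_tv_t\le(z_t+d_t)^2,\qquad
\mathbf E[z_tv_t]\ge\mathcal L-2\sqrt{\mathcal L}\,\|d_t\|_{L^2},\qquad
\|v_t\|_{L^2}\le2\sqrt{\mathcal L}\le2\sigma .
$$
The middle inequality is Cauchy–Schwarz in the first case. In the second case, its left side is zero and its right side is nonpositive.

Averaging the first inequality over $t$ gives $W\le\hat{\mathcal L}_N$. Averaging the second and applying Lemma A.1 gives the bound on $\mathbf EW$. The third and Lemma A.2 give $\operatorname{Var}W\le N^{-2}\cdot2\sigma^2\cdot4N\sigma^2$. ∎

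**Proof of Theorem 4.1.** The function $h$ is nonnegative and increasing on $[0,\frac1{3(m+1)})$. This gives (4) and shows that every summand of $\hat r_N^{KL}$ is nonnegative. For $\delta\ge1/2$ the probability statement is empty. For $\delta<1/2$, Lemma A.1 gives
$$
\hat r_N^{KL}\ge\frac{\ln2}\lambda>3(m+1)(\ln2)\,\sigma(\Theta)^2\ge\sigma(\Theta)^2\ge E_\rho\mathcal L(f).
$$
Since $\hat{\mathcal L}_N\ge0$, (2) holds for every realization of the data. ∎

**Proof of Theorem 4.2 and of (5).** Let $\Delta(f)=\big(\mathcal L(f)-\hat{\mathcal L}_N(f)-G(f)/N\big)_+$. Nonnegativity of the loss gives $\Delta\le\mathcal L\le\sigma^2$, and Lemma A.3 gives $\Delta\le|W-\mathbf EW|$. Hence, for every real $r\ge2$,
$$
\mathbf E\Delta^r\le\sigma^{2(r-2)}\operatorname{Var}W\le8\sigma^{2r}/N .
$$
By Tonelli's theorem and Markov's inequality, with probability at least $1-\delta$,
$$
E_\pi\Delta^r\le\frac8{\delta N}E_\pi\sigma^{2r}.
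$$
This event does not involve $\rho$. On it, Hölder's inequality gives, for every $\rho$ with $D_r(\rho\|\pi)<\infty$,
$$
E_\rho\big[\mathcal L-\hat{\mathcal L}_N-G/N\big]\le E_\pi\Big[\frac\rho\pi\,\Delta\Big]\le D_r(\rho\|\pi)\Big(\frac8{\delta N}E_\pi\sigma^{2r}\Big)^{1/r}.
$$
For other $\rho$ the error term is infinite. Since $\sigma^2=\mu G_e^2$, this proves (2) with the error term (5). For even $r$, (5) is at most $\hat r_N^R$, because $1\le2/\delta$ and $8^{1/r}<3$. ∎

### A.1 Multiple Output

Both losses are sums over the output components. Equations (1) and (3) hold row by row, and the lemmas use no other information about the predictor. The proofs therefore apply to component $p$, with the constants formed from the $p$th rows of $\hat C,\hat D,C_e,D_e$. In the KL case, $\lambda$ must be admissible for that component. Adding the $n_y$ inequalities and taking a union bound proves Remark 4.2. ∎

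## B Additional details: larger $\lambda$ and the comparison clauses

**Lemma B.1.** *Let $X$ be a quadratic form in a zero-mean Gaussian vector, and let $\lambda\in\mathbb R$ satisfy $\lambda^2\operatorname{Var}X\le2/9$. Then*
$$
\mathbf Ee^{\lambda(\mathbf EX-X)}\le1+3\lambda^2\operatorname{Var}X .
$$

*Proof.* After diagonalization, $\lambda(\mathbf EX-X)$ has the law of $\sum_ic_i(\xi_i^2-1)$, with independent standard normal $\xi_i$. Here $2\sum_ic_i^2=\lambda^2\operatorname{Var}X$, so $|c_i|\le1/3$. For $|c|\le1/3$,
$$
\ln\mathbf Ee^{c(\xi_1^2-1)}=-c-\tfrac12\ln(1-2c)=\sum_{k\ge2}\frac{(2c)^k}{2k}\le\frac{c^2}{1-2|c|}\le3c^2 .
$$
The expectation in the lemma is thus at most $\exp(\frac32\lambda^2\operatorname{Var}X)$. Finally, $e^x\le1+2x$ on $[0,1]$. ∎

### B.1 Proof of Proposition 4.1

The variable $W$ of Lemma A.3 is a quadratic form in $(z,v)$, and $\lambda^2\operatorname{Var}W\le8/36=2/9$. Put $\phi=\lambda(\mathcal L-\hat{\mathcal L}_N-G/N)$. Then $\phi\le\lambda(\mathbf EW-W)$, so $\mathbf Ee^\phi\le1+24\lambda^2\sigma^4/N$. By Markov's inequality, with probability at least $1-\delta$,
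$$
E_\pi e^\phi\le\frac1\delta\Big(1+\frac{24\lambda^2}NE_\pi\sigma^4\Big).
$$
It remains to apply the Donsker–Varadhan inequality $E_\rho\phi\le KL(\rho\|\pi)+\ln E_\pi e^\phi$, which is Jensen's inequality for $E_\rho\ln(e^\phi\pi/\rho)$. ∎

### B.2 Proof of the comparison clauses

Since $V_N=z^Tz/N$, we have $\mathbf EV_N=\mathcal L$. Lemma A.2 with $v=z$ gives $\operatorname{Var}V_N\le2\sigma^4/N$. By Lemma B.1,
$$
\mathbf Ee^{\lambda(\mathcal L-V_N)}\le1+6\lambda^2\sigma^4/N\qquad\text{whenever }|\lambda|\sigma^2\le1/3. \tag{7}
$$
In the range of Theorem 4.1, $6x^2\le4h(x)$ for $x=\lambda\sigma^2$. Averaging (7) over $\pi$ therefore gives $r_N^{KL}\le\hat r_N^{KL}$.

Next, average (7) over the two values $\lambda=\pm1/(3\sigma^2)$. Here $\sigma>0$, because $D_e$ has an entry equal to one. For even $r\ge2$ we have $\cosh x\ge1+x^r/r!$, so
$$
\mathbf E[(\mathcal L-V_N)^r]\le\frac{2\,r!}{3N}(3\sigma^2)^r\le\frac4N(m+r-1)!\,(r-1)(3\sigma^2)^r .
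$$
Substituting into (6) gives $r_N^R\le\hat r_N^R$. ∎

### B.3 Why the clauses require $V_N$

Suppose $V_N$ is replaced by $\hat{\mathcal L}_N$ in (6). Take $Q_e=I_2$, $A_g=a$, $K_g=[a\ \ 0]$ and $C_g=[1\ \ 0]^T$, so that $\mathbf y(t)=a\mathbf y(t-1)+\mathbf e_{g,1}(t)$. Let $S=I$ and $f_\theta=(0,[1\ \ 0],\theta,0)$, which predicts $\theta\mathbf y(t-1)$. For $|a|<1$, all assumptions of [E22] hold. Let $\pi$ be uniform and $N=1$, so that $\hat{\mathcal L}_1=\mathbf y(0)^2$.

*KL clause.* Take $a=0$ and $\Theta=[0,1]$. Then $\mathbf E[\mathcal L-\hat{\mathcal L}_1]=\theta^2$, and Jensen's inequality gives
$$
\lambda^{-1}\ln E_\pi\mathbf Ee^{\lambda(\mathcal L-\hat{\mathcal L}_1)}\ge1/3.
$$
On the other hand, $\widehat\Psi_\pi/\lambda=O(\lambda)$ and $G(f_\theta)=O(\theta)$. The clause fails when $\rho$ is uniform on $[0,\varepsilon]$ and both $\lambda$ and $\varepsilon$ are small.

*Rényi clause.* Take $a=0.99$, $\Theta=[0.98,0.99]$ and $r=2$. Then $G_e=1+(a-\theta)/(1-a)\le2$, while
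$$
\mathbf E[(\mathcal L-\hat{\mathcal L}_1)^2]\ge\operatorname{Var}(\mathbf y(0)^2)=2/(1-a^2)^2>71^2 .
$$
Thus $r_1^R\ge71D_2/\sqrt\delta$, whereas $\hat r_1^R\le\frac2\delta\sup_fG(f)+24\sqrt6\,D_2/\sqrt\delta$. Since $24\sqrt6<59$, the clause fails once $D_2$ is large enough, for example when $\rho$ is uniform on a sufficiently short interval.
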